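# DPLL algorithms with deterministic small-memory heuristics are not polynomially optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an unsatisfiable formula $\varphi$, a DPLL algorithm builds a tree-like resolution refutation, and its branching heuristic decides which one. A heuristic with quadratic memory can always attain the minimum size $S(\varphi)$. We ask whether a heuristic with small memory can stay within a polynomial of this minimum. On satisfiable formulas, a superpolynomial lower bound against all logarithmic-space heuristics would imply $\mathsf L\ne\mathsf{NP}$.

We show that this barrier disappears on unsatisfiable formulas. For every deterministic heuristic with $n^{o(1)}$ memory, unlimited time and two-way access to the formula, there is a family of unsatisfiable formulas on which DPLL makes $(|\varphi|+S(\varphi))^{\omega(1)}$ recursive calls. For polylogarithmic memory the exponent is $\Omega(\log n/(\log\log n)^2)$. No complexity assumption is used.

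**Keywords:** DPLL · tree-like resolution · automatability · space-bounded computations

## 1 Introduction

A DPLL algorithm [5, 6] lets a heuristic choose a variable of a CNF formula and recursively tries its two values. Lower bounds for tree-like resolution apply to all heuristics at once, so they say nothing about the resources that a good heuristic needs. The effect of limited resources has mostly been studied on satisfiable formulas.

Alekhnovich, Hirsch and Itsykson [1] obtained exponential bounds on satisfiable formulas for myopic and drunken algorithms. Gaevoy [7] restricted memory instead. His exponential bounds cover online heuristics with $o(n/\log n)$ memory and offline heuristics with $(1-\varepsilon)\log n$ bits, where $n$ is the length of the formula. He also observed that one cannot go much further without separating $\mathsf L$ from $\mathsf{NP}$. Indeed, if these classes coincide, then a logarithmic-space heuristic never enters an unsatisfiable branch of a satisfiable formula.

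On an unsatisfiable formula the natural benchmark is the size $S$ of the smallest tree-like refutation. Beame and Pitassi [4] showed how to find a refutation in time $n^{O(\log S)}$. Liberatore [8] proved that choosing an exactly optimal branching variable is $\Delta_2^p[\log n]$-hard. Alekhnovich and Razborov [2] excluded running time polynomial in $n+S$ under an assumption from parameterized complexity. Mertz, Pitassi and Wei [9] and de Rezende [12] gave quantitative bounds under the Exponential Time Hypothesis. These superpolynomial bounds concern arbitrary algorithms, but they are conditional. We know of no earlier unconditional superpolynomial gap for DPLL that covers even all logarithmic-space heuristics.

*Our contribution.* We prove such a gap for all deterministic heuristics with subpolynomial memory. The heuristic may read the original formula and all current assignments, but it keeps no private state between calls.

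Suppose that it uses memory $s$ on formulas of length at most $n$, where $n$ is large, $\log n\le s\le n^\gamma$, and $\gamma>0$ is an absolute constant. Put $\Lambda=\log n/\log s$. Theorem 1 gives a formula of length at most $n$ and a number $d\in[\log n,s^8]$ such that $S\le 2^d$, while DPLL makes
$$2^{\,d\cdot\Omega(\Lambda/\log\Lambda)}$$
calls. The formula depends on the heuristic. Compared with the offline bound of [7], the gap is superpolynomial rather than exponential, but the permitted memory grows from less than $\log n$ to any $n^{o(1)}$.

Our main formula is easy to refute once one knows a *key* that the heuristic does not try, and the formula itself checks this property of the key. Two difficulties arise.

First, the check concerns more branches than a short refutation can examine. We shorten the descriptions of these branches by applying the supposedly good heuristic to auxiliary formulas. This step is in the spirit of the exponential amplification lemma of Paturi and Pudlák [10].

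Second, a heuristic can assign variables whose values are forced, at almost no cost, and use them as write-once memory. A formula that simulates the heuristic therefore supplies it with more memory. We divide the run into phases and release these variables with a delay, so that each phase needs only the simulations of earlier phases.

The layout of the formulas, with pointers, activity bits and a shallow tree of large degree folded into few nodes, follows Atserias and Müller [3] and de Rezende [12]. We also use the bisection of Savitch [13] and the counting argument of Pudlák and Impagliazzo [11].

*Further research.* We do not know whether the gap can be made exponential without assumptions, even for logarithmic memory. Our proof does not cover randomized heuristics or clause learning. It would also be interesting to exclude polynomial optimality for memory $n^\varepsilon$ with one fixed $\varepsilon>0$.

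## 2 Small space with a journal

We need machines that have a small work tape and a larger write-once memory. All logarithms are binary.

**Definition 1.** A *journal machine* is a deterministic Turing machine with a read-only input, a work tape and a *journal*, which is an initially empty binary string. In one step it may append a bit to the journal, or read an existing bit whose address is held in a register. A *configuration* consists of the state, the work tape, the head positions, the register and the length of the journal. It does not include the contents of the journal.

The run on input $x$ is *$(\sigma,t)$-bounded* if it halts, its configurations are encoded by $\sigma$ bits, and its final journal $y(x)$ has length at most $t$.

We encode all rejecting configurations by one string $c_{\rm rej}$, and regard a halting configuration as its own successor. Within one run $c_0,c_1,\dots$, the length of the journal determines its contents. Hence no nonhalting configuration of a bounded run repeats, and $c_{2^\sigma}$ is halting.

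The *address* of a configuration is the journal position that its next step reads or appends. It is $0$ if the step does neither, and by convention bit $0$ of every string is $0$.

**Definition 2.** Fix an input $x$. A pair $(c,c')$ is *legal for a bit $z$* if the step from $c$ leads to $c'$ when the accessed journal bit equals $z$. Here a reading step returns $z$, and an appending step is permitted only if it appends $z$.

The *bisection game* starts with the pair $(c_0,c_{\rm rej})$ and the time interval $[0,2^\sigma]$. Given the current pair $(c,c')$, Adversary names a $\sigma$-bit string $c''$ for the middle of the interval. Prover then keeps either $(c,c'')$ or $(c'',c')$, with the corresponding half of the interval. After $\sigma$ bisections the interval has length one. The *final address* is the address of the first member of the final pair.

**Lemma 1.** Let the run on $x$ be $(\sigma,t)$-bounded.

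1. If it rejects and Adversary always names the true middle configuration, then the final address $\ell$ is at most $|y(x)|$, and the final pair is legal for $y(x)_\ell$.
2. Suppose that it accepts. Let $y'$ be either $y(x)$ or a nonempty prefix of $y(x)$ with its last bit flipped. Then Prover can ensure that the final address $\ell$ is at most $|y'|$ and that the final pair is not legal for $y'_\ell$.

*Proof.* In the first case the final pair is a step of the true run.

In the second case, let $c_\theta\to c_{\theta+1}$ be the step that appends the bit flipped in $y'$. Put $\theta=2^\sigma$ if $y'=y(x)$. Call a string *correct at time $\tau$* if $\tau\le\theta$ and it equals $c_\tau$. Initially the first member of the pair is correct and the second is not. Prover preserves this by keeping the right half exactly when $c''$ is correct.

The final pair is then $(c_\tau,c')$ with $\tau\le\theta$. If $\tau=\theta$, the step appends the opposite of the last bit of $y'$. If $\tau<\theta$, then $y'$ agrees with $y(x)$ at the accessed address, so the only legal successor is $c_{\tau+1}\ne c'$. ∎

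## 3 DPLL

A *trail* $\rho$ is a sequence of assignments to distinct variables. A *heuristic* is a deterministic Turing machine $H$ with two-way read-only input $(\varphi,\rho)$. Whenever $\rho$ neither falsifies a clause nor satisfies all clauses, $H$ returns an unassigned variable $\xi$ of $\varphi$ and a value $b$. Its memory is the number of work cells it uses, measured in terms of the bit length $|\varphi|$.

**Algorithm** $\mathrm{DPLL}_H(\varphi,\rho)$, started with the empty trail.

1. If $\rho$ satisfies every clause, return *satisfiable*.
2. If $\rho$ falsifies a clause, return *unsatisfiable*.
3. Let $(\xi,b)=H(\varphi,\rho)$.
4. If $\mathrm{DPLL}_H(\varphi,(\rho,\xi:=b))$ returns *satisfiable*, return *satisfiable*.
5. Return $\mathrm{DPLL}_H(\varphi,(\rho,\xi:=1-b))$.

The heuristics of [7] see only the restricted formula $\varphi[\rho]$. They fit this definition with $O(\log|\varphi|)$ extra memory, because symbols of $\varphi[\rho]$ can be recomputed on demand. Giving priority to unit clauses has the same cost.

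A *splitting tree* for an unsatisfiable $\varphi$ is a decision tree in which the path to every leaf falsifies a clause. Let $S(\varphi)$ be the minimum number of leaves of such a tree. Up to a constant factor, this is the minimum size of a tree-like resolution refutation. The recursion tree of $\mathrm{DPLL}_H$ is a splitting tree, and we denote its number of leaves by $T_H(\varphi)$.

The next lemma shows that a lower bound must restrict memory. It also shows that the refutation size of the hard formulas must grow with the memory, unless one proves $\mathsf L\ne\mathsf{NP}$.

**Lemma 2.** Write $n=|\varphi|$.

1. Some heuristic with $O(n^2)$ memory has $T_H(\varphi)=S(\varphi)$ for all unsatisfiable $\varphi$.
2. If $\mathsf L=\mathsf{NP}$, then for every integer $a\ge1$ some heuristic with $O(\log^a n)$ memory has $T_H(\varphi)=S(\varphi)$ whenever $S(\varphi)\le2^{\log^a n}$.

*Proof.* It suffices to choose $\xi$ minimizing $S(\varphi[\rho,\xi:=0])+S(\varphi[\rho,\xi:=1])$. These numbers can be computed by a recursion of depth at most $n$ with $O(n)$ bits per level.

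For the second claim, the set of triples $(\varphi,\rho,1^m)$ with $S(\varphi[\rho])\le m$ is in $\mathsf{NP}$. If it is in $\mathsf L$, we can test every $m\le 2^{\log^a n}$ in memory $O(\log^a n)$ without writing down $1^m$. ∎

## 4 Lower bounds for DPLL algorithms on unsatisfiable formulas

Fix a heuristic $H$, a sufficiently large $n$, and an integer $s$ with $\log n\le s\le n^\gamma$. Assume that $H$ uses at most $s$ cells on formulas of length at most $n$. Put
$$\Lambda=\frac{\log n}{\log s},\qquad K=\Big\lfloor\frac{\alpha\Lambda}{\log\Lambda}\Big\rfloor,\qquad J=48K,$$
$$\mu=\lfloor\tfrac12\log n\rfloor,\qquad \delta=2\lceil9\log s\rceil,\qquad \sigma=s^3,$$
$$k=\lceil\log(2\mu/\delta)\rceil,\qquad R_i=2^{k-i}\sigma^2\quad(0\le i\le k).$$

The absolute constant $\alpha\le10^{-4}$ is chosen in Lemma 3. We then take $\gamma$ small enough that $K,k\ge1$ and that the formulas below have length at most $n$. Exponents in $s^{O(1)}$ do not depend on $H$, $\alpha$ or $\gamma$. Constant factors depending on $H$ are absorbed because $s\ge\log n$ is large.

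We have $18\log s\le\delta\le20\log s$ and $2\mu/\delta\le2^k\le\Lambda/9$. Consequently
$$72K\delta\le\mu,\qquad k+2\le\log\Lambda,\qquad R_0\mu\le s^8,\qquad R_k\mu\le R_0\delta/2. \tag{1}$$

### Games and formulas

All our games refer to one journal machine $U$, defined below. A game has $R$ rounds, where $\sigma^2\le R\le3R_0$. In each round Prover makes a *move* in $\{0,1\}^\mu$, and Adversary then gives a *reply* in $\{0,1\}^\delta$. The resulting history determines an input $x$ of $U$. We say that Prover *wins* if she can force an input that $U$ accepts.

**Definition 3.** The *main game* $M$ has $3R_0$ rounds. Its first $2R_0$ moves form a *key* $w\in\{0,1\}^{2R_0\mu}$. Its last $R_0$ replies encode a *level* $j\in\{1,\dots,J\}$ and a string $r\in\{0,1\}^{R_k\mu}$: the first half of their bits gives $j$ modulo $J$, and the second half begins with $r$. The resulting input is $\langle M,w,j,r\rangle$.

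For every level $j$, key $w$ and $0\le i\le k$, the *auxiliary game* $G(j,w,i)$ has $R_i$ rounds. Its resulting input is $\langle G(j,w,i),r\rangle$, where $r\in\{0,1\}^{R_i\mu}$ is the concatenation of the moves.

By (1), every pair $(j,r)$ can be encoded in the main game. Prover wins an auxiliary game $G$ exactly when $U$ accepts $\langle G,r\rangle$ for some $r$.

The name of a game includes the numerical parameters and the transition table of $U$. This is not circular: we program $U$ to work with an arbitrary table given in its input, and then supply its own table.

To turn a game $G$ into a formula, extend it by $\sigma^2$ rounds that play the bisection game on $x$. Each bisection takes $\sigma$ rounds. The replies in the first $\sigma-1$ of them, truncated to $\sigma$ bits, name $c''$. The first bit of the move in the last of them selects the half.

Fix logspace-uniform circuits Addr and Legal of fan-in two and size $s^{O(1)}$. From an extended history, Addr computes the final address modulo $2^\mu$. From the history and a bit $z$, Legal decides whether the final pair is legal for $z$. If the first member of that pair is not a configuration, both circuits output $0$.

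The variables of the formula are grouped into *nodes*, arranged in layers. Layer $0$ consists of the root. Each of the layers $1,\dots,R$ has $2^\delta$ nodes, and the nodes of layer $R$ are called *hosts*. Every host has its own layers $R+1,\dots,R+\sigma^2$, again with $2^\delta$ nodes each. The nodes of the last layers are *terminals*. Every nonterminal node thus has $2^\delta$ *successors* in the next layer, which we index by $\{0,1\}^\delta$.

A node $v$ of layer $i$ owns the following variables:

- two activity bits, and we call $v$ *active* if they differ;
- a *label* of $i(\mu+\delta)$ bits, representing a history of $i$ rounds;
- if $v$ is not a terminal, a $\delta$-bit pointer $p(v,a)$ for every move $a$;
- if $v$ is a host, journal variables $y_{v,\ell}$ for $1\le\ell<2^\mu$;
- if $v$ is a terminal, a bit $z$ and one variable for each gate of Addr and Legal.

The *input of a host* is the input of $U$ determined by its label. We set $y_{v,0}=0$.

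**Definition 4.** The formula $\Phi_G$ consists of the following constraints.

- **(C1)** The root is active.
- **(C2)** If $v$ is active and $p(v,a)=u$, then $u$ is active, and the label of $u$ begins with the label of $v$ followed by $a$. For each $v,a,u$ there is one constraint for activity and one for each of these label bits.
- **(C3)** If a terminal $v$ below a host $u$ is active, then its gates are computed correctly from its label and $z$, Legal outputs $1$, and $z=y_{u,\ell}$ whenever Addr outputs $\ell$. There is one constraint for each gate, one for the output, and one for each $\ell$.

Each constraint is written with one clause for every assignment to its variables that violates it.

A constraint has $O(\log n)$ variables and $O(1)$ violating assignments. A trail falsifies a clause exactly when it assigns all variables of some constraint and violates that constraint. The length of $\Phi_G$ and its number of variables are at most $2^\mu s^{O(1)}\le n$. Every symbol of $\Phi_G$ is computable from the name of $G$ in memory $O(\log n)$.

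### Walks and the machine $U$

A *walk* on $\Phi_G$ builds a trail by repeatedly asking $H$ for a variable and assigning it. It stops when the trail falsifies a clause or satisfies all clauses. During the walk every node is *fresh*, *dead* or *live*, and some variables have *prescribed* values. Initially the root is live, with activity bits prescribed to be $(0,1)$, and all other nodes are fresh.

If the variable returned by $H$ has a prescribed value, it receives that value. Otherwise the step is *free*, and we may choose either value. After a free step on a variable owned by $v$, we apply the following rules.

1. If $v$ is fresh, it becomes dead. If $v$ is now dead and the variable is one of its activity bits, the other activity bit is prescribed the same value.
2. Suppose that $v$ is live and the variable is the $(\delta/2)$-th assigned bit of a pointer $p(v,a)$. Take the first fresh successor $u$ consistent with these bits, and prescribe the remaining bits so that $p(v,a)=u$. Choose a reply $b$. The node $u$ becomes live. Its activity bits are prescribed to be $(0,1)$, and its label to be the label of $v$ followed by $a,b$. In addition:
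   - If $u$ is a host with input $x$, its first $|y(x)|$ journal variables are prescribed to be $y(x)$, the final journal of $U$ on $x$.
   - If $u$ is a terminal, let $x$ be the input of its host and $\ell$ the output of Addr on its label. Prescribe $z=y(x)_\ell$, or $z=0$ if $\ell>|y(x)|$, and prescribe the correct values of all gates.

A fresh node has no assigned variables. Each free step takes at most one node out of the fresh state, and $2^{\delta/2}>s^8+1$ successors are consistent with a half-assigned pointer. So the node $u$ in rule 2 exists during the first $s^8$ free steps.

The *script* of a walk lists the values chosen at free steps and the chosen replies, in the order of their choice. Each reply has $\delta$ bits and follows $\delta/2$ free steps on its own pointer. Hence the script of the first $m$ free steps has length at most $3m$.

To *replay* a string $r$ is to perform the walk whose choices are read from $r$, stopping also when $r$ has too few bits left for the next choice.

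**Definition 5.** The machine $U$ works as follows.

- **(U1)** On $\langle M,w,j,r\rangle$, it calls itself on $\langle G(j,w,k),r\rangle$ and returns the opposite answer.
- **(U2)** On $\langle G(j,w,i),r\rangle$ with $i\ge1$, it replays $r$ on $\Phi_{G(j,w,i-1)}$. It accepts as soon as a host whose input $U$ accepts becomes live.
- **(U3)** On $\langle G(j,w,0),r\rangle$, it replays $r$ on $\Phi_M$. It accepts as soon as a node of layer $2R_0$ with key $w$ becomes live. If a host of level at least $j$ is about to become live, it rejects immediately.

In (U2) and (U3), the machine obtains the journal and the answer for each new live host by a recursive call. It rejects if the replay stops before acceptance.

**Lemma 3.** For a sufficiently small absolute constant $\alpha$, the machine $U$ can be implemented so that its runs on all these inputs are $(\sigma,2^\mu-1)$-bounded.

*Proof.* Give $\langle G(j,w,i),r\rangle$ the rank $(j-1)(k+2)+i+1$, and give $\langle M,w,j,r\rangle$ the rank $j(k+2)$. Every call decreases the rank. For (U3) this follows from the restriction on levels. By (1), all ranks lie between $1$ and $J(k+2)\le48\alpha\Lambda$.

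To make a call, $U$ appends the argument to the journal and passes its address. The callee treats the subsequent part of the journal as its own and counts addresses from the start of that part. Thus a call on $x$ appends exactly $y(x)$.

A replay stores its trail, node states and prescriptions in the journal, as records linked by back pointers. Circuits are evaluated by appending their gate values one at a time. To run $H$, we recompute symbols of the formula and the trail on demand. The stopping tests and the searches through the records need only a constant number of counters and addresses.

Let $t_q$ be the maximum journal length on inputs of rank at most $q$, with $t_0=0$. A replay has at most $|r|\le s^8$ free steps. Each of them makes at most one call and prescribes at most $s^{O(1)}+t_{q-1}$ variables. Every other step uses up one prescribed variable. With addresses of $O(\log n)$ bits, we obtain
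$$t_q\le s^{O(1)}(1+t_{q-1}).$$
Hence $t_q\le s^{Cq}$ for an absolute constant $C$. Choose $\alpha\le1/(200C)$. Then $t_q\le s^{48C\alpha\Lambda}\le n^{1/4}<2^\mu$ for every rank, which also justifies the address length inductively.

The depth of the recursion is at most $\Lambda\le s$, and each invocation uses $O(s)$ work bits. A configuration therefore takes $O(s^2)\le\sigma$ bits. ∎

### Sizes of splitting trees

**Lemma 4.** If Prover wins an $R$-round game $G$, then $\Phi_G$ is unsatisfiable and $S(\Phi_G)\le2^{8\delta R}$.

*Proof.* We describe a splitting tree. First query the activity bits of the root. At an active node $v$ with a known label, let $a$ be the move given by Prover's strategy. Query $p(v,a)$, and then the activity bits and the label of the node it points to. An answer contradicting (C1) or (C2) ends the branch immediately. So a round can be continued in at most $2^{2\delta+1}$ ways, determined by the pointer, the first activity bit and the reply.

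After $R$ rounds we reach a host $u$ whose input $x$ is accepted. Query $y_{u,1},y_{u,2},\dots$ until the first disagreement with $y(x)$ or the end of $y(x)$. There are at most $2^\mu$ outcomes $y'$. In the remaining $\sigma^2$ rounds, use the strategy for $y'$ from Lemma 1(2).

At the terminal, query the gates of Addr, then $z$, then the gates of Legal, taking gates in topological order. At each query the incorrect value violates (C3) immediately. For $z$ this holds because the final address $\ell$ is at most $|y'|$, so $y_{u,\ell}$ is already known. If all values are correct, then Legal outputs $0$, which also violates (C3).

At most $2^{1+\mu+(2\delta+1)(R+\sigma^2)}\le2^{1+\mu+6\delta R}$ branches reach this last violation. Each has at most $n$ queries, and every other leaf is a child of one of these queries. The number of leaves is therefore at most $(n+1)2^{1+\mu+6\delta R}\le2^{8\delta R}$. ∎

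**Definition 6.** A walk on an unsatisfiable $\Phi_G$ is *light* if it satisfies two conditions.

- Every free step goes to a child in the recursion tree of $\mathrm{DPLL}_H$ that has no more leaves below it than its sibling.
- Below every live host with a rejected input, the replies name the true middle configurations.

The replies in the first $R$ rounds are unrestricted, and may depend on the earlier part of the walk.

**Lemma 5.** Let $\Phi_G$ be unsatisfiable and $T_H(\Phi_G)\le2^h$, where $h\le s^8$. Then every light walk has at most $h$ free steps and makes some host with an accepted input live.

*Proof.* Each free step at least halves the number of leaves below the current vertex of the recursion tree. So there are at most $h$ free steps, the walk is well defined, and it ends by falsifying a clause.

Suppose that all live hosts have rejected inputs. We show that no constraint is violated. Constraint (C1) holds by the initial prescription. A violation of (C2) or (C3) requires a node $v$ whose activity bits are assigned and different, and only live nodes have this property.

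If all bits of a pointer of a live node are assigned, then rule 2 has been applied to that pointer, so (C2) holds. For a live terminal the gates are prescribed correctly. By Lemma 1(1), Legal outputs $1$, and the final address $\ell$ is at most $|y(x)|$, where $x$ is the input of its host $u$. Thus $z$ and $y_{u,\ell}$ can only receive the same value, and (C3) holds. This is a contradiction. ∎

We shall refute the following statement.

> $(*)$ For every game $G$ from Definition 3 that Prover wins, $T_H(\Phi_G)\le2^{8K\delta R}$, where $R$ is the number of rounds of $G$.

By (1), the exponent here is at most $24K\delta R_0\le s^8$, so Lemma 5 applies to it.

**Lemma 6.** Let $1\le i\le k$. If Prover wins $G(j,w,i)$, then she wins $G(j,w,i-1)$. If $(*)$ holds, then the converse is also true.

*Proof.* In (U2) the machine accepts only after finding an accepted input of $G(j,w,i-1)$. This proves the first claim.

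For the converse, apply Lemmas 4 and 5 to $G(j,w,i-1)$ with $h=8K\delta R_{i-1}$. A light walk makes a host with an accepted input live. Its script has length at most
$$3h=48K\delta R_i\le R_i\mu.$$
Pad the script to a string $r$ of length $R_i\mu$. Replaying $r$ reproduces the walk, so $U$ accepts $\langle G(j,w,i),r\rangle$. ∎

**Lemma 7.** Prover wins the main game.

*Proof.* For fixed $j$ and $r$, the replay in (U3) uses $w$ only to decide when to accept, and it makes at most $R_0\mu$ new nodes live. Hence the number of keys $w$ for which Prover wins $G(j,w,0)$ for some $j$ is at most
$$J\cdot R_0\mu\cdot2^{R_0\mu}<2^{2R_0\mu}.$$
Let Prover play any other key $w$. By the first claim of Lemma 6, she wins none of the games $G(j,w,k)$. By (U1), the machine then accepts $\langle M,w,j,r\rangle$ for all $j$ and $r$. ∎

**Theorem 1.** There are absolute constants $\alpha,\gamma>0$ such that the following holds for every deterministic heuristic $H$ and all sufficiently large $n$. Let $s$ be an integer with $\log n\le s\le n^\gamma$, and let $H$ use at most $s$ cells on formulas of length at most $n$. Put $\Lambda=\log n/\log s$ and $K=\lfloor\alpha\Lambda/\log\Lambda\rfloor$. Then there are an unsatisfiable CNF formula $\varphi$ of length at most $n$ and a number $d$ with $\log n\le d\le s^8$ such that
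$$S(\varphi)\le2^d\qquad\text{and}\qquad T_H(\varphi)>2^{Kd}.$$

*Proof.* If $(*)$ fails for a game $G$, take $\varphi=\Phi_G$ and $d=8\delta R$. These satisfy the theorem by Lemma 4 and (1). So assume $(*)$ for a contradiction, and put
$$h=24K\delta R_0,\qquad F=\delta R_0/2.$$
Note that $h=JF$. By Lemmas 4 and 7 and by $(*)$, the formula $\Phi_M$ is unsatisfiable and $T_H(\Phi_M)\le2^h$. We construct a light walk on $\Phi_M$ in which every live host has a rejected input. This contradicts Lemma 5.

In the first $2R_0$ rounds all replies are zero. Suppose that the $m$-th free step makes a node $v$ of layer $2R_0$ live, and let $w$ be its key. Put $j=\lceil m/F\rceil$. Since $m\le h$, we have $1\le j\le J$.

We shall find a string $r$ such that $U$ accepts $\langle G(j,w,k),r\rangle$. On every path of live nodes from $v$, the next $R_0$ replies will then encode $(j,r)$. Every host reached from $v$ will thus have input $\langle M,w,j,r\rangle$, which is rejected by (U1). Assume inductively that this has been arranged for all nodes of layer $2R_0$ that became live before $v$.

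We claim that every host made live so far has level less than $j$. Such a host was reached through $R_0$ pointers from a node $v'$ of layer $2R_0$. Say that $v'$ became live at free step $m'$. A node has no assigned variables when it becomes live. Therefore each of these pointers received its $\delta/2$ free steps after step $m'$, and $m'+F\le m$. The level of the host is
$$\lceil m'/F\rceil\le\lceil m/F\rceil-1=j-1,$$
as claimed.

The script of the walk up to and including the $m$-th free step has length at most $3h=72K\delta R_0\le R_0\mu$. Pad it to a string $r_0$ of length $R_0\mu$. On input $\langle G(j,w,0),r_0\rangle$, the machine $U$ reproduces our walk. By the claim it meets no host of level at least $j$, so it accepts no later than the moment when $v$ becomes live.

Thus Prover wins $G(j,w,0)$. Applying the converse in Lemma 6 $k$ times, we see that she wins $G(j,w,k)$. This supplies the required $r$ and completes the construction. ∎

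**Corollary 1.** For every deterministic heuristic $H$ with $n^{o(1)}$ memory there is an infinite family of unsatisfiable formulas on which
$$T_H(\varphi)\ge(|\varphi|+S(\varphi))^{\omega(1)}.$$
Moreover, for every constant $a$ there is $\varepsilon>0$ such that every deterministic heuristic with $O(n^\varepsilon)$ memory has $T_H(\varphi)>(|\varphi|+S(\varphi))^a$ for infinitely many unsatisfiable $\varphi$.

*Proof.* In Theorem 1 we have $n+S(\varphi)\le2^{2d}$, and hence
$$T_H(\varphi)>(n+S(\varphi))^{K/2}. \tag{2}$$
In particular, infinitely many different formulas occur as $n$ grows. For the first claim we can take $s=n^{o(1)}$, so that $\Lambda$ and $K$ tend to infinity. For the second, take $s=\lfloor n^{2\varepsilon}\rfloor$, with $\varepsilon\le\gamma/2$ small enough that $K\ge2a$. ∎

**Corollary 2.** For every deterministic heuristic $H$ with polylogarithmic memory and all sufficiently large $n$, there is an unsatisfiable formula $\varphi_n$ of length at most $n$ such that $S(\varphi_n)\le2^{\mathrm{polylog}(n)}$ and
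$$T_H(\varphi_n)\ge\bigl(n+S(\varphi_n)\bigr)^{\Omega(\log n/(\log\log n)^2)}.$$

*Proof.* Take a polylogarithmic $s\ge\log n$ that bounds the memory of $H$. Then $\Lambda=\Theta(\log n/\log\log n)$, so $K=\Omega(\log n/(\log\log n)^2)$. The claim follows from $d\le s^8$ and (2). ∎

## References

1. Alekhnovich, M., Hirsch, E.A., Itsykson, D.: Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas. J. Autom. Reasoning 35 (2005)
2. Alekhnovich, M., Razborov, A.A.: Resolution is not automatizable unless W[P] is tractable. SIAM J. Comput. 38(4) (2008)
3. Atserias, A., Müller, M.: Automating resolution is NP-hard. J. ACM 67(5) (2020)
4. Beame, P., Pitassi, T.: Simplified and improved resolution lower bounds. In: FOCS (1996)
5. Davis, M., Logemann, G., Loveland, D.: A machine program for theorem-proving. Commun. ACM 5(7) (1962)
6. Davis, M., Putnam, H.: A computing procedure for quantification theory. J. ACM 7(3) (1960)
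7. Gaevoy, N.: Hard satisfiable formulas for DPLL algorithms using heuristics with small memory. arXiv:2101.09528 (2021)
8. Liberatore, P.: Complexity results on DPLL and resolution. arXiv:cs/0209032 (2002)
9. Mertz, I., Pitassi, T., Wei, Y.: Short proofs are hard to find. In: ICALP (2019)
10. Paturi, R., Pudlák, P.: On the complexity of circuit satisfiability. In: STOC (2010)
11. Pudlák, P., Impagliazzo, R.: A lower bound for DLL algorithms for $k$-SAT. In: SODA (2000)
12. de Rezende, S.F.: Automating tree-like resolution in time $n^{o(\log n)}$ is ETH-hard. ECCC TR21-033 (2021)
13. Savitch, W.J.: Relationships between nondeterministic and deterministic tape complexities. J. Comput. Syst. Sci. 4(2) (1970)
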